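# Long-Run Dynamics of Reflow: Vanishing Noise and Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow matching transports Gaussian noise to data, and reflow retrains the model on its own input–output pairs to straighten the paths. In dimension two or more, this iteration can stop at a coupling that is not optimal. We prove that a small Gaussian perturbation of the inputs before each round removes the obstruction, with no constraint on the velocity field. For every target with finite second moment and every initial coupling, one universal random noise schedule makes the generated maps converge almost surely to the Brenier map. The excess cost converges uniformly over targets with bounded second moment. For a finite training set, every vanishing, nonsummable schedule works, and a two-site example shows that nonsummability is necessary. The proofs rest on a sharp local comparison. To first order, the noise raises the cost by the divergence of the current map, while retraining recovers strictly more unless the map is the gradient of a convex function. For these schedules, the results answer a question of Hertrich, Chambolle and Delon.

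## 1. Introduction

A flow-based generative model assigns a data point to each Gaussian input by solving a differential equation. Its paths should be straight, so that they are cheap to follow, and its endpoints should have the prescribed law. For a finite training set, Biccari, Huang, Liu and Zuazua [5] show that flow matching restarted late in generation follows straight contractions toward the nearest training point. These contractions give each point the mass of its Voronoi cell, which is generally the wrong mass. The full flow has the right masses but curved paths. Quadratic optimal transport meets both requirements, and one would like to reach it by flow matching alone.

Flow matching regresses a velocity field on the segments joining paired source and data samples [1, 12, 14]. Its trajectories define new pairs, on which the regression can be repeated. This iteration, called *reflow*, preserves the marginals and does not increase the transport cost [14]. However, every coupling whose segments do not cross is a fixed point, and such a coupling can have nonzero curl. The usual remedy is to restrict the velocity to gradient fields [13].

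We show that a vanishing amount of noise makes this restriction unnecessary. Before each round, replace the input $X$ by
$$X^h=\frac{X+\sqrt h\,\xi}{\sqrt{1+h}},\qquad \xi\sim\mathcal N(0,I_d),$$
and keep its partner $Y$. Then perform the ordinary regression. Theorem 3.1 proves convergence to optimal transport for every target with finite second moment when, for example, $1/h_k$ is drawn uniformly from $[\sqrt k,2k]$ in round $k$. For a finite training set it suffices that $h_k\to0$ and $\sum h_k=\infty$. The limiting paths are then the contractions of [5], with the distance weighted so that every site receives its correct mass.

The mechanism is visible where the current map is nearly affine, with Jacobian $A$. The noise raises the cost by $h\operatorname{tr}A$. It also makes neighboring segments overlap, and resolving the overlaps lowers the cost by at least $h\,e(A)$. When $A$ has no negative eigenvalue,
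$$e(A)-\operatorname{tr}A=\frac12\int_0^\infty|A_s-A_s^{\mathsf T}|^2\,ds,\qquad A_s=A(I+sA)^{-1}.$$
Thus each round dissipates curl. Since loss and gain have the same order, the gain must be bounded below with its exact constant. The difficulty is to do so for maps with jumps, Cantor parts, or oscillations at the scale of the noise.

**Relation to earlier work on reflow.** The cost identity for one round is due to Liu, Gong and Liu [14]. A single round started from independent samples is generally not optimal [11, 16], and its coupling need not be straight [15]. Gradient-constrained reflow is linked to optimal transport under additional hypotheses in [6, 13, 19]. Chambolle and Hertrich [6] also show that alternating reflow with optimal matching of minibatches of size $n$ gives $n$-cyclically monotone limit points. Iterating a stochastic version of the regression leads instead to entropic transport [17].

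The closest work is by Hertrich, Chambolle and Delon [10]. They construct nonoptimal fixed points, even under the gradient constraint. In their Section 5 they introduce the noise injection studied here, to keep the iteration well defined. They observe convergence to optimal transport numerically in one example and leave the general question open.

Reaching optimal transport by dissipating curl goes back to Angenent, Haker and Tannenbaum [4], for a different evolution. Our proof uses the blow-up method of Fonseca and Müller [9] and a selection of scales in the spirit of quantitative differentiation [7]. On a finite training set the iteration resembles threshold dynamics [8].

**Organization.** Section 2 defines the iteration and its cost balance. Section 3 states the convergence results, and Section 4 the local estimates behind them. All proofs are in Section 5. Section 6 treats the two-site example, and Section 7 concludes.

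## 2. Exact reflow dynamics and their cost balance

We write $\gamma$ for the standard Gaussian measure and its density, and $\gamma_h=\mathcal N(0,(1+h)I_d)$. Let $\mathcal P_R$ be the set of probability measures $\mu$ on $\mathbb R^d$ with $d\int|y|^2d\mu\le R^2$. A *coupling* is the law $\pi$ of a pair $(X,Y)$ with $X\sim\gamma$ and $Y\sim\mu$, where $\mu\in\mathcal P_R$ for some $R>0$. Its correlation and excess cost are
$$\mathcal C(\pi)=\mathbb E\langle X,Y\rangle,\qquad \mathcal E(\pi)=\mathbb E|X-Y|^2-W_2^2(\gamma,\mu).$$
Thus $|\mathcal C|\le R$ and $0\le\mathcal E\le4R$. By Brenier's theorem [18, Theorem 2.12], $\mathcal E(\pi)=0$ exactly when $Y=T(X)$ with $T$ the gradient of a convex function. This map is unique and is denoted by $T_\mu$.

Matrices carry the Frobenius norm, and $\mathbb S_+$ is the cone of symmetric positive semidefinite matrices. The open ball of radius $r$ about the origin is $B_r$. We fix a smooth radial probability density $\eta$ supported in $B_1$ and set $\eta_r=r^{-d}\eta(\cdot/r)$.

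### 2.1. One round of reflow

Let $h\in(0,1]$, and let $\xi\sim\gamma$ be independent of $(X,Y)$. With $I_t=(1-t)X^h+tY$, the exact flow-matching velocity and trajectory are
$$p_t(x)=\mathbb E[Y-X^h\mid I_t=x],\qquad \dot X_t=p_t(X_t),\qquad X_0\sim\gamma. \tag{2.1}$$
The new coupling is $\mathcal R_h\pi=\operatorname{Law}(X_0,X_1)$.

### 2.2. Free-streaming coordinates

Set
$$\sigma=\sqrt h,\qquad s=\frac{\sqrt{1+h}\;t}{1-t},\qquad Z_s=\frac{\sqrt{1+h}\,X_t}{1-t}.$$
The interpolation becomes $U_s=X+\sigma\xi+sY$, so $Y$ plays the role of a particle velocity. Conditional expectations given $U_s=u$ are
$$\langle\varphi\rangle_{s,u}=\frac{[\varphi]_{s,u}}{[1]_{s,u}},\qquad [\varphi]_{s,u}=\int\varphi(y)\,\gamma\Big(\frac{u-x-sy}{\sigma}\Big)\,d\pi(x,y). \tag{2.2}$$
Equation (2.1) becomes $\dot Z_s=v_s(Z_s)$, with $v_s(u)=\langle y\rangle_{s,u}$ and $Z_0\sim\gamma_h$.

For the trajectory $Z_s(z)$ starting at $z$, define its *gain* by
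$$g(z)=\inf_{c\in\mathbb R^d}\int_0^\infty\big\langle|y-c|^2\big\rangle_{s,Z_s(z)}\,ds, \tag{2.3}$$
with $g(z)=\infty$ if the trajectory is not global. By Cauchy–Schwarz, the integral can be finite only for $c=c(z):=\lim_{s\to\infty}Z_s(z)/s$, and then
$$|Z_s(z)-z-s\,c(z)|^2\le s\,g(z). \tag{2.4}$$
The total gain is $\mathcal G(\pi,h)=\int g\,d\gamma_h$.

**Proposition 2.1 (Cost balance).** *Almost surely, (2.1) has a unique solution on $[0,1)$, which converges to $X_1=c(Z_0)$. The variables $Z_s$ and $U_s$ have the same law, and $X_1\sim\mu$. Moreover,*
$$\mathcal E(\pi)-\mathcal E(\mathcal R_h\pi)=\frac{\mathcal G(\pi,h)}{\sqrt{1+h}}-2\Big(1-\frac1{\sqrt{1+h}}\Big)\mathcal C(\pi), \tag{2.5}$$
$$\mathbb E\int_0^1|\dot X_t-(X_1-X_0)|^2\,dt\le\mathcal G(\pi,h). \tag{2.6}$$
*In particular, $\mathcal E(\mathcal R_h\pi)\le\mathcal E(\pi)+Rh$.*

The proof is in Section 5.1.

## 3. The optimal-transport limit

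Given a coupling $\pi_0$ and noise levels $h_k\in(0,1]$, put $\pi_k=\mathcal R_{h_k}\pi_{k-1}$. For $k\ge1$, this coupling is induced by a map $T_k$.

**Theorem 3.1 (Convergence of reflow with vanishing noise).** *The following statements hold in every dimension and for every initial coupling.*

*(i) **Arbitrary targets.** Let the $h_k$ be independent, with densities at most $b_kh^{-2}$, and suppose that*
$$\sum_k\mathbb Eh_k=\infty,\qquad\sum_k\mathbb Eh_k^2<\infty,\qquad b_k=o(\mathbb Eh_k). \tag{3.1}$$
*Then $\mathcal E(\pi_k)\to0$ almost surely for every target with finite second moment. For all $R,\varepsilon>0$,*
$$\lim_{k\to\infty}\ \sup_{\mu\in\mathcal P_R,\ \pi_0}\ \mathbb P\Big(\sup_{j\ge k}\mathcal E(\pi_j)>\varepsilon\Big)=0.$$

*(ii) **Finite training sets.** If $\mu$ has finite support, then $\mathcal E(\pi_k)\to0$ for every deterministic sequence with $h_k\to0$ and $\sum_kh_k=\infty$.*

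If $1/h_k$ is uniform on $[\sqrt k,2k]$, then $b_k=(2k-\sqrt k)^{-1}$, $\mathbb Eh_k=b_k\log(2\sqrt k)$ and $\mathbb Eh_k^2\le b_k/\sqrt k$. Hence (3.1) holds.

**Corollary 3.2 (Maps and paths).** *In both cases, almost surely in case (i), $T_k\to T_\mu$ in $L^2(\gamma)$. The trajectories $X_t^k(x)$ of round $k$ satisfy*
$$\int\sup_{0\le t\le1}\big|X_t^k(x)-(1-t)x-tT_\mu(x)\big|^2\,d\gamma(x)\longrightarrow0.$$

For a finite training set, $T_\mu(x)$ is the site $y_i$ minimizing $|x-y_i|^2-\lambda_i$, for suitable weights $\lambda_i$. In the clock $t=1-e^{-\tau/2}$ of [5], the limiting path is $T_\mu(x)+e^{-\tau/2}(x-T_\mu(x))$. It has no allocation error.

Part (i) follows from a deterministic statement about a single round.

**Theorem 3.3 (Descent at all but boundedly many scales).** *For all $d,R,\varepsilon$ there are $\delta>0$ and $M\in\mathbb N$ with the following property. If $\mu\in\mathcal P_R$ and $\mathcal E(\pi)\ge\varepsilon>0$, then*
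$$\mathcal E(\mathcal R_h\pi)\le\mathcal E(\pi)-\delta h \tag{3.2}$$
*for every $h\in(0,1]$ outside at most $M$ of the intervals $(2^{-j-1},2^{-j}]$.*

The exceptional intervals depend on $\pi$. Randomizing $h_k$ serves only to avoid them often enough.

## 4. Local estimates for the gain

A *configuration* is a nonzero measure $P$ on $\mathbb R^d\times\mathbb R^d$ whose first marginal has a density $\rho$. Formulas (2.2)–(2.3), with $\pi=P$ and $\sigma=1$, define its trajectories and its gain $g_P$. We call $P$ *finite* if $\int(1+|y|^2)\,dP<\infty$.

Given a coupling, a center $z$, a velocity $\bar y$ and $\lambda>0$, the time change $s\mapsto\lambda s/\sigma$ shows that
$$P=\frac{1}{\sigma^d\gamma(z)}\operatorname{Law}\Big(\frac{X-z}\sigma,\frac{Y-\bar y}\lambda\Big)\quad\Longrightarrow\quad\rho(x)=\frac{\gamma(z+\sigma x)}{\gamma(z)},\quad g_P(x)=\frac{g(z+\sigma x)}{\lambda\sigma}. \tag{4.1}$$
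For any configuration, adding a constant to all velocities leaves the gain unchanged.

The first estimate extracts regularity from a small gain. For a coupling, write
$$T(x)=\mathbb E[Y\mid X=x],\qquad T^\sigma=\eta_\sigma*T,\qquad D^\sigma(x)=\mathbb E\big[|Y-T^\sigma(x)|\,\big|\,X=x\big].$$

**Lemma 4.1 (Gain controls oscillation).** *(i) If $P$ is finite, $\rho(x)\le\Lambda e^{|x-z|}$ for all $x$, and $g_P(z)<\infty$, then*
$$\int_{|x-z|\le2}|y-c(z)|\,dP\le C_d\Lambda\,g_P(z).$$
*(ii) For a coupling $\pi$ and $r+1\le1/\sigma$,*
$$\int_{B_r}|\nabla T^\sigma|\,d\gamma\le C_d\frac{\mathcal G(\pi,\sigma^2)}{\sigma^2},\qquad\int_{B_r}D^\sigma\,dx\le C_{d,r}\frac{\mathcal G(\pi,\sigma^2)}{\sigma}.$$

Two model configurations supply the sharp constant. The first is affine. For a matrix $A$, let $s_*(A)\in(0,\infty]$ be the first positive time at which $I+sA$ is singular, and set
$$e(A)=\int_0^{s_*(A)}|A(I+sA)^{-1}|^2\,ds.$$

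**Lemma 4.2 (Affine maps).** *The function $e$ is lower semicontinuous and positively homogeneous of degree one. It satisfies $e(A)\ge\operatorname{tr}A$, with strict inequality if $A\notin\mathbb S_+$.*

The second model is one-dimensional and may contain jumps and Cantor parts. With $\Phi$ the standard normal distribution function, put
$$\varepsilon_K=4\int_0^\infty\!\!\int_0^\infty\Phi(1-K-x-r)\,dx\,dr,\qquad K\ge1.$$
Then $\varepsilon_K\to0$ as $K\to\infty$.

**Lemma 4.3 (Monotone profiles).** *Let $f:\mathbb R\to\mathbb R$ be nondecreasing with polynomial growth, and let $g_f$ be the gain of $(\mathrm{id},f)_\#dx$. For every compact interval $J$,*
$$\int_{J+[-K,K]}g_f\ge(1-\varepsilon_K)\,Df(J).$$

The two models cover every limit whose derivative has a constant direction.

**Proposition 4.4 (Local lower bound).** *There is $c_0=c_0(d)>0$ such that the following holds with*
$$e_0(A)=\min\{e(A),\ \operatorname{tr}A+c_0|A|\}.$$
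*Let $F\in BV_{\rm loc}(\mathbb R^d;\mathbb R^d)$ satisfy $DF=A\nu$, where $|A|=1$, $\nu\ge0$, and $\nu(B_r)$ grows at most polynomially. Let $P_n$ be finite configurations whose densities $\rho_n$ are uniformly bounded and converge to $1$ locally uniformly. Assume that*
$$\int_{|x|<r}|y-F(x)|\,dP_n\to0\qquad\text{for every }r.$$
*Then, for $L>K\ge1$ with $\varepsilon_K<1$,*
$$\liminf_n\int_{B_L}g_{P_n}\ge(1-\varepsilon_K)\,e_0(A)_+\,\nu(\overline B_{L-K}).$$

## 5. Proofs of the results

We begin with the cost balance and the local estimates. They give the descent theorem, from which the result for random schedules follows. Finite training sets require a separate argument that averages over many rounds. Constants $C$ may change from line to line but never depend on $n$ or $k$.

### 5.1. The cost balance

*Proof of Proposition 2.1.*

**Step 1: The flow.** The functions $[1]>0$ and $[y]$ are continuous in $(s,u)$, as are their $u$-derivatives. Thus $p$ is locally bounded and locally Lipschitz in space on $[0,1)\times\mathbb R^d$. The laws of $I_t$ solve the continuity equation with velocity $p$, and $\int_0^1\mathbb E|p_t(I_t)|^2dt\le\mathbb E|Y-X^h|^2$.

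Under these conditions, almost every trajectory exists on $[0,1)$ and $X_t$ has the law of $I_t$ [3, Proposition 8.1.8]. Finite kinetic energy gives a limit $X_1$, which has law $\mu$.

**Step 2: The identity.** As in [14], two orthogonal decompositions give
$$\mathbb E|Y-X^h|^2-\mathbb E|X_1-X_0|^2=\int_0^1\mathbb E|Y-X^h-p_t(I_t)|^2dt+\mathbb E\int_0^1|\dot X_t-(X_1-X_0)|^2dt.$$
Put $r=t/(1-t)=s/\sqrt{1+h}$. Since $Y-X^h=(Y-I_t)/(1-t)$, the first term equals $\int_0^\infty\mathbb E|Y-v_s(U_s)|^2dr$.

For the second, let $w(r)=X_t/(1-t)-X_0-rX_1$. Then $w'=v_s(Z_s)-X_1$, and
$$\int_0^1|\dot X_t-(X_1-X_0)|^2dt=\int_0^\infty\Big|w'-\frac w{1+r}\Big|^2dr=\int_0^\infty|w'|^2dr.$$
Indeed, the last two integrands differ by the derivative of $|w|^2/(1+r)$. This quantity vanishes at $r=0$ and is bounded by $\int_t^1|\dot X-(X_1-X_0)|^2$, which tends to zero.

The two terms therefore sum to $\mathbb E\int_0^\infty\langle|y-X_1|^2\rangle_{s,Z_s}dr$. Hence $X_1=c(Z_0)$, the sum is $\mathcal G/\sqrt{1+h}$, and (2.6) holds. Finally, $\mathbb E\langle X^h,Y\rangle=\mathcal C(\pi)/\sqrt{1+h}$, which gives (2.5). ∎

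### 5.2. Oscillation and the model configurations

*Proof of Lemma 4.1.* For (i), assume $z=0$ and $c(z)=0$. Fix $H>g_P(0)$. By (2.4), $|Z_s|\le1$ for $0<s\le1/H$.

At such a time, call a particle slow if $|y|\le1/s$. Conditioning on the slow particles can only decrease the mean of $|y|^2$. Their total weight at $Z_s$ is at most
$$\int\sup_{|w|\le2}\gamma(w-x)\,\rho(x)\,dx\le C_d\Lambda.$$
A slow particle with $|x|\le2$ satisfies $|Z_s-x-sy|\le4$. Hence
$$\langle|y|^2\rangle_{s,Z_s}\ge\frac1{C_d\Lambda}\int_{|x|\le2,\ |y|\le1/s}|y|^2\,dP.$$
Integration over $0<s\le1/H$ gives $\int_{|x|\le2,\,|y|\ge H}|y|\,dP\le C_d\Lambda H$. The particles with $|x|\le2$ and $|y|<H$ contribute at most $C_d\Lambda H$ as well. Let $H\downarrow g_P(0)$.

For (ii), use (4.1) with $\lambda=1$, $\bar y=0$ and $|z|\le1/\sigma$. Then $\rho(x)\le e^{|x|}$ everywhere and $\rho\ge e^{-4}$ on $B_2$. Part (i) gives
$$\int_{B_2}\mathbb E\big[|Y-c(z)|\,\big|\,X=z+\sigma x\big]\,dx\le C_d\,g(z)/\sigma.$$
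The left side controls $\sigma|\nabla T^\sigma(z)|$ and $\sup_{z+B_\sigma}|T^\sigma-c(z)|$. Consequently,
$$\sigma|\nabla T^\sigma(z)|+\int_{B_1}D^\sigma(z+\sigma x)\,dx\le C_d\,g(z)/\sigma.$$
Integrate over $z\in B_{r+1}$, using $\gamma\le2^{d/2}\gamma_h$. ∎

*Proof of Lemma 4.2.* Homogeneity follows by rescaling $s$. If $A_n\to A$, the integrands converge uniformly on compact subsets of $[0,s_*(A))$, which gives lower semicontinuity.

If $s_*<\infty$, then $A_s=A(I+sA)^{-1}$ has the eigenvalue $1/(s-s_*)$, so $e(A)=\infty$. Otherwise $\frac d{ds}A_s=-A_s^2$ and $\operatorname{tr}A_s\to0$. Thus
$$e(A)-\operatorname{tr}A=\int_0^\infty\big(|A_s|^2-\operatorname{tr}A_s^2\big)\,ds=\frac12\int_0^\infty|A_s-A_s^{\mathsf T}|^2ds.$$
If this vanishes, then $A$ is symmetric. It has no negative eigenvalue because $s_*=\infty$. ∎

*Proof of Lemma 4.3.*

**Step 1: A single level.** Fix $a\in(\inf f,\sup f)$ such that $\{f=a\}$ is a null set. This excludes only countably many levels. Let $x_a$ be the point where $f$ crosses $a$, and translate so that $a=x_a=0$. For a standard normal $\xi$, set
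$$H(s,u)=\int_0^\infty\mathbb E(u-x-sf(x)-\xi)_+\,dx+\int_{-\infty}^0\mathbb E(x+sf(x)+\xi-u)_+\,dx.$$
The function $q=\partial_uH$ satisfies $\partial_uq=[1]$, $\partial_sq=-[y]$ and $q(0,u)=u$. Each $q(s,\cdot)$ is an increasing bijection of $\mathbb R$. The trajectories are therefore given by $q(s,Z_s(z))=z$, and they transport $dz$ to $[1]_{s,u}\,du$.

Since $f\le0$ on the negative half-line, $q(s,u)\ge-\mathbb E(\xi-u)_+$. It follows that $Z_s(z)$ is bounded above for each $z<0$, and that $Z_s(z)\le1-K$ for $z\le-K$. The symmetric statements hold for $z>0$. In particular, wherever $g_f$ is finite,
$$c(z)\le a\ \text{ for }z<x_a,\qquad c(z)\ge a\ \text{ for }z>x_a. \tag{5.1}$$

**Step 2: The contribution of that level.** Define $g^a(z)=\int_0^\infty\langle(y-a)_+\rangle_{s,Z_s(z)}\,ds$ for $z<x_a$, and use $(a-y)_+$ for $z>x_a$. The point $z_s=Z_s(0)$ minimizes $H(s,\cdot)$. Changing variables along the flow gives
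$$\int_{\mathbb R}g^a=-\int_0^\infty\partial_sH(s,z_s)\,ds=H(0,0)-\lim_{s\to\infty}H(s,z_s)=\frac12.$$
Here $H(0,0)=\mathbb E\xi_+^2=1/2$, and $0\le H(s,z_s)\le H(s,0)\to0$ by dominated convergence. Step 1 also gives
$$\int_{-\infty}^{-K}g^a\le\int_0^\infty\!\!\int_0^\infty f(x)\,\Phi(1-K-x-sf(x))\,ds\,dx=\frac{\varepsilon_K}4.$$
The right tail obeys the same bound, so $\int_{x_a-K}^{x_a+K}g^a\ge(1-\varepsilon_K)/2$.

**Step 3: Integration over levels.** The identity
$$|y-c|^2=2\int_c^\infty(y-a)_+\,da+2\int_{-\infty}^c(a-y)_+\,da$$
and (5.1) imply $g_f\ge2\int g^a\,da$. The levels with $x_a\in J$ have measure $Df(J)$, which proves the lemma. ∎

### 5.3. The local lower bound

*Proof of Proposition 4.4.* Put $g_\infty=\liminf_ng_{P_n}$. By Fatou's lemma, it suffices to bound $\int_{B_L}g_\infty$.

**Step 1: The form of $F$.** Equality of mixed derivatives gives $A_{ij}\partial_k\nu=A_{ik}\partial_j\nu$. If $A$ has two independent rows, then $\nabla\nu=0$. After subtracting a constant from all velocities, we are therefore in one of two cases:

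- $F(x)=\lambda Ax$ and $\nu=\lambda\,dx$, with $\lambda\ge0$;
- $A=\mathbf b\otimes\mathbf n$ for unit vectors $\mathbf b,\mathbf n$, and $F(x)=\mathbf b\,f(\langle x,\mathbf n\rangle)$, with $f$ nondecreasing and of polynomial growth.

In the second case, write $\alpha=\langle\mathbf b,\mathbf n\rangle=\operatorname{tr}A$.

**Step 2: A bound valid in both cases.** Fix $z$ with $g_\infty(z)<\infty$, and pass to a subsequence realizing the lower limit. For large $n$ we have $\rho_n(x)\le2e^{|x-z|}$ everywhere. By Lemma 4.1(i), the terminal velocities $c_n=c_n(z)$ are bounded. Along a further subsequence, $c_n\to c$ and $\int_{z+B_2}|F-c|\le C_d\,g_\infty(z)$. Since $|\nabla(\eta*F)|=\eta*\nu$, we obtain
$$g_\infty\ge c_0\,\eta*\nu$$
for a dimensional constant $c_0>0$. This proves the proposition in the second case when $\alpha\le0$, because then $e_0(A)\le c_0$.

**Step 3: The remaining models.** Mark quantities associated with $(\mathrm{id},F)_\#dx$ by a superscript $F$.

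In the affine case, let $s_*=s_*(\lambda A)$. For $s<s_*$, the conditional law of $y$ is that of $\lambda A(I+s\lambda A)^{-1}(u-\xi)$. Its total variance integrates over $[0,s_*)$ to $e(\lambda A)$.

In the second case with $\alpha>0$, let $s_*=\infty$. Integration over $\mathbf n^\perp$ gives, with the one-dimensional Gaussian density,
$$[\varphi]^F_{s,u}=\int_{\mathbb R}\varphi(\mathbf bf(t))\,\gamma\big(\langle u,\mathbf n\rangle-t-\alpha sf(t)\big)\,dt.$$
Thus $\langle Z^F_s,\mathbf n\rangle$ follows the flow of Lemma 4.3 at time $\alpha s$. It follows that $g^F(z)\ge\alpha^{-1}g_f(\langle z,\mathbf n\rangle)$. Direct computation gives $e(A)=1/\alpha$.

In both models, the integrals $[1+|y|^2]^F$ converge locally uniformly on $[0,s_*)\times\mathbb R^d$, and $v^F$ is smooth there.

**Step 4: Passage to the limit.** We claim that, in these two models,
$$g_\infty(z)\ge\int_0^{s_*}\langle|y-c|^2\rangle^F_{s,Z^F_s(z)}\,ds. \tag{5.2}$$
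The issue is that fast particles may arrive from far away.

Let $0\le\chi_r\le1$ be a smooth cutoff equal to $1$ on $B_r$ and supported in $B_{2r}$. Let $\varphi$ be a monomial of degree at most two. For fixed $r$ and bounded $(s,u)$, the function $\chi_r(y)\varphi(y)\gamma(u-x-sy)$ and its $y$-gradient are bounded by $Ce^{-|x|^2/4}$. The hypotheses therefore give $[\chi_r\varphi]^{P_n}\to[\chi_r\varphi]^F$ locally uniformly. If $r_n\to\infty$ slowly enough, then
$$[\chi_{r_n}\varphi]^{P_n}\longrightarrow[\varphi]^F\quad\text{locally uniformly on }[0,s_*)\times\mathbb R^d. \tag{5.3}$$

Fix $S<s_*$. Along the trajectory $Z^n$ of $P_n$ starting at $z$,
$$\int_0^S\langle|y|^2\rangle\,ds\le2g_{P_n}(z)+2S|c_n|^2\le C.$$
Hence the $Z^n$ are bounded and equicontinuous on $[0,S]$, and
$$\int_0^S\big\langle(1-\chi_{r_n})(1+|y|)\big\rangle\,ds\le C/r_n\longrightarrow0. \tag{5.4}$$
Now use the decomposition
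$$\langle\varphi\rangle=\langle\chi_{r_n}\rangle\frac{[\chi_{r_n}\varphi]}{[\chi_{r_n}]}+\langle(1-\chi_{r_n})\varphi\rangle.$$
With $\varphi=y$, equations (5.3)–(5.4) give $\dot Z^n-v^F(Z^n)\to0$ in $L^1(0,S)$. By uniqueness for the limiting equation, $Z^n\to Z^F$ uniformly. With $\varphi=|y-c_n|^2$, discard the last term and pass to the limit in the integral over $[0,S]$. Letting $S\uparrow s_*$ proves (5.2).

In the affine case, (5.2) gives $g_\infty\ge\lambda e_0(A)_+$. In the second case it gives $g_\infty(z)\ge e(A)\,g_f(\langle z,\mathbf n\rangle)$. Apply Lemma 4.3 to each chord of $\overline B_{L-K}$ parallel to $\mathbf n$, and integrate over the chords. ∎

### 5.4. The descent theorem

*Proof of Theorem 3.3.*

**Step 1: A limiting coupling.** Suppose the theorem fails. For each $n$ there is then a coupling $\pi_n$, with target in $\mathcal P_R$ and $\mathcal E(\pi_n)\ge\varepsilon$, and there are scales
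$$\sigma_{n,0}\le\frac1n,\qquad\sigma_{n,i+1}\le\frac{\sigma_{n,i}}n\quad(0\le i<2n),$$
such that (3.2) fails for $\delta=1/n$ and every $h=\sigma_{n,i}^2$. By (2.5), uniformly in $i$,
$$\sigma_{n,i}^{-2}\,\mathcal G(\pi_n,\sigma_{n,i}^2)\le\mathcal C(\pi_n)+o(1). \tag{5.5}$$

In this proof $T_n$ denotes the conditional mean under $\pi_n$. Lemma 4.1(ii) shows that, for each ball $B$, all large $n$ and each of these scales,
$$\int_B|\nabla T_n^\sigma|\,d\gamma\le C_1,\qquad\int_BD_n^\sigma\le C_B\,\sigma. \tag{5.6}$$
The constant $C_1$ depends only on $d$ and $R$. Since $|T_n-T_n^\sigma|\le D_n^\sigma$, compactness in $BV$ gives a subsequence with $T_n\to T$ in $L^1_{\rm loc}$ and $\int\gamma\,d|DT|\le C_1$. The second bound in (5.6) then gives $\pi_n\rightharpoonup\pi=(\mathrm{id},T)_\#\gamma$, with $T\in L^2(\gamma)$.

The function $\langle x,y\rangle$ is uniformly integrable over couplings with targets in $\mathcal P_R$. Thus $\mathcal C(\pi_n)\to\mathcal C(\pi)$. The same argument, applied to the optimal couplings, shows that the limiting target has maximal correlation at least the upper limit of theirs. Hence $\mathcal E(\pi)\ge\varepsilon$. We shall contradict this by proving that $DT$ takes values in $\mathbb S_+$.

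**Step 2: Selection of a scale.** Fix $\zeta\in C_c^\infty(\mathbb R^d)$ with $0\le\zeta\le1$, and put $\omega=\zeta\gamma$. The numbers $\int\omega|\nabla T_n^{\sigma_{n,2i}}|$, for $0\le i\le n$, lie in $[0,C_1]$. One of their successive increments is therefore at most $C_1/n$. This selects three consecutive scales $\sigma_-\ll\sigma\ll\sigma_+$, depending on $n$, such that $V=T_n^{\sigma_-}$ satisfies
$$\int\omega|\nabla V|\le\int\omega|\nabla T_n^{\sigma_+}|+o(1).$$

Let $\mathsf k_r$ be the uniform probability density on $B_{r\sigma}$, with $r$ fixed. By (5.6), $\mathsf k_r*V-T_n$ is $O(\sigma)$ in $L^1_{\rm loc}$. Its convolution with $\nabla\eta_{\sigma_+}$ is thus $O(\sigma/\sigma_+)=o(1)$. Using Jensen's inequality and the uniform continuity of $\omega$, we obtain
$$\int\omega|\nabla T_n^{\sigma_+}|\le\int\omega|\mathsf k_r*\nabla V|+o(1),\qquad\int\omega\,\mathsf k_r*|\nabla V|=\int\omega|\nabla V|+o(1).$$

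Define
$$m_r(z)=\int_{B_r}|\nabla V(z+\sigma x)|\,dx,\qquad A_r(z)=\int_{B_r}\nabla V(z+\sigma x)\,dx,$$
$$d_r(z)=m_r(z)-|A_r(z)|+\frac1\sigma\int_{B_r}D_n^{\sigma_-}(z+\sigma x)\,dx\ \ge0.$$
The preceding estimates and (5.6) give
$$\int\omega\,d_r\to0\ \text{ for each fixed }r,\qquad\int\omega\,m_r\le Cr^d\ \text{ for }r\le1/\sigma. \tag{5.7}$$

**Step 3: The local inequality holds at most points.** Fix $\theta\in(0,1)$. By Lemma 4.2, $e_0-\operatorname{tr}$ is nonnegative and has a positive minimum on the compact set $\{|A|=1,\ \operatorname{dist}(A,\mathbb S_+)\ge\theta\}$. Hence there is $\kappa\in(0,1]$ such that
$$\psi(A):=\operatorname{tr}A+\kappa\big(\operatorname{dist}(A,\mathbb S_+)-\theta|A|\big)\le e_0(A)\qquad\text{for all }A.$$
Note that $|\psi(A)|\le(\sqrt d+1)|A|$.

Fix $\beta\in(0,1)$, and then integers $L>K\ge1$ with $(\sqrt d+1)\varepsilon_K<\beta$. Let $g_n$ be the gain of $\pi_n$ at noise level $\sigma^2$. Denote by $\mathcal B_n$ the set of $z$ with $\omega(z)>0$ and
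$$\frac1{\sigma^2}\int_{B_L}g_n(z+\sigma x)\,dx<\psi(A_{L-K}(z))-\beta\,m_L(z). \tag{5.8}$$
On this set $m_L>0$. We claim that
$$\int_{\mathcal B_n}\omega\,m_L\longrightarrow0. \tag{5.9}$$

By (5.7), there are integers $r_n\to\infty$ and positive numbers $\delta_n\to0$ such that
$$Q_n=\sum_{r=1}^{r_n}\big(r^{-d-2}m_r+\delta_n^{-1}d_r\big)\qquad\text{satisfies}\qquad\int\omega\,Q_n\le C.$$
If (5.9) fails, then along a subsequence there are $z_n\in\mathcal B_n$ with $Q_n(z_n)\le Cm_L(z_n)$. Put $\lambda_n=\sigma m_L(z_n)$ and
$$F_n(x)=\frac{V(z_n+\sigma x)-\bar y_n}{\lambda_n},$$
where $\bar y_n$ is chosen so that $F_n$ has mean zero on $B_L$. Then
$$\int_{B_L}|\nabla F_n|=1,\qquad\int_{B_r}|\nabla F_n|\le Cr^{d+2}\quad(1\le r\le r_n).$$
Along a subsequence, $F_n\to F$ in $L^1_{\rm loc}$ and $|\nabla F_n|\,dx\rightharpoonup\nu$. The measure $\nu$ has polynomial growth, and $\nu(B_L)\le1$.

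For a fixed integer $r\ge L$, the Cauchy–Schwarz inequality gives, with all quantities evaluated at $z_n$,
$$\int_{B_r}\Big|\nabla F_n-\frac{A_r}{|A_r|}|\nabla F_n|\Big|\le\frac{\sqrt{2m_r(m_r-|A_r|)}}{m_L}\longrightarrow0.$$
Comparison on $B_L$ shows that the directions $A_r/|A_r|$ have a common subsequential limit $A$. Thus $\nabla F_n-A|\nabla F_n|\to0$ in $L^1_{\rm loc}$, and $DF=A\nu$.

Let $P_n$ be the rescaling (4.1) of $\pi_n$ with parameters $z_n,\bar y_n,\lambda_n$. Since $z_n$ is bounded, the densities $\rho_n$ are uniformly bounded and converge to $1$ locally uniformly. Also,
$$\int_{|x|<r}|y-F_n(x)|\,dP_n\le C\,\frac{d_r(z_n)}{m_L(z_n)}\longrightarrow0.$$
Proposition 4.4 and (5.8) now yield
$$(1-\varepsilon_K)\,\psi(A)_+\,\nu(\overline B_{L-K})\le\liminf_n\int_{B_L}g_{P_n}\le\psi(A)_+\,\nu(\overline B_{L-K})-\beta.$$
This contradicts the choice of $K$ and proves (5.9).

**Step 4: Integration.** Integrate the reverse of (5.8) against $\omega$ outside $\mathcal B_n$, use (5.9), and divide by $|B_L|$. This gives
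$$\frac1{\sigma^2}\int(\mathsf k_L*\omega)\,g_n\ge\Big(1-\frac KL\Big)^d\int\omega\,\psi\big(\nabla(\mathsf k_{L-K}*V)\big)-\beta C_1-o(1).$$
Since $\mathsf k_L*\omega\le(1+o(1))\gamma_{\sigma^2}$ everywhere, (5.5) bounds the left side by $\mathcal C(\pi)+o(1)$.

On the right, $\mathsf k_{L-K}*V\to T$ in $L^1_{\rm loc}$. The function $\operatorname{dist}(\cdot,\mathbb S_+)$ is convex and homogeneous, so its weighted integral is lower semicontinuous under weak convergence of measures [2, Theorem 2.38]. Write
$$\mathfrak d=\operatorname{dist}\Big(\frac{dDT}{d|DT|},\mathbb S_+\Big)\,|DT|.$$
Letting $n\to\infty$, then $L\to\infty$, and then $\beta\to0$, we obtain
$$\mathcal C(\pi)\ge-\int\langle\nabla\omega,T\rangle+\kappa\Big(\int\omega\,d\mathfrak d-\theta C_1\Big).$$

Let $\zeta\uparrow1$ with $\|\nabla\zeta\|_\infty\to0$. The first term on the right converges to $\int\langle x,T\rangle\,d\gamma=\mathcal C(\pi)$. Therefore $\int\gamma\,d\mathfrak d\le\theta C_1$ for every $\theta$, and $\mathfrak d=0$.

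Thus $DT$ is symmetric and positive semidefinite, so $T$ is the gradient of a convex function. Then $\mathcal E(\pi)=0$, contradicting Step 1. ∎

### 5.5. Arbitrary targets

*Proof of Theorem 3.1(i).* Write $\mathcal E_k=\mathcal E(\pi_k)$. This is a measurable function of $h_1,\dots,h_k$, since each round involves only integration, a locally Lipschitz differential equation and a pointwise limit. Fix $\varepsilon$, take $\delta$ and $M$ from Theorem 3.3, and set
$$u_k=-\delta h_k+(R+\delta)\,h_k\,\mathbf 1\{\mathcal E_{k-1}\ge\varepsilon,\ \mathcal E_k>\mathcal E_{k-1}-\delta h_k\}.$$
Whenever $\mathcal E_{k-1}\ge\varepsilon$, we have $\mathcal E_k-\mathcal E_{k-1}\le u_k$. Each exceptional interval contributes at most $b_k\log2$ to the mean of $h_k$. Hence, for all large $k$,
$$\mathbb E[u_k\mid h_1,\dots,h_{k-1}]\le-\delta\,\mathbb Eh_k+(R+\delta)Mb_k\le-\frac\delta2\,\mathbb Eh_k.$$

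Since $|u_k|\le(R+\delta)h_k$, the inequalities of Doob and Markov apply. For large $n$, outside an event of probability at most $C\sum_{j\ge n}\mathbb Eh_j^2$, they give
$$Rh_j\le\varepsilon\quad(j\ge n),\qquad\sum_{l<j\le k}u_j\le\varepsilon-\frac\delta2\sum_{l<j\le k}\mathbb Eh_j\quad(n\le l\le k).$$

Assume these bounds, and let $k$ be any index with $\frac\delta2\sum_{n<j\le k}\mathbb Eh_j>4R+\varepsilon$. Since $0\le\mathcal E\le4R$, some $l\in[n,k)$ has $\mathcal E_l<\varepsilon$. For the last such $l$,
$$\mathcal E_k\le\mathcal E_{l+1}+\varepsilon\le\mathcal E_l+2\varepsilon\le3\varepsilon.$$
All constants and thresholds depend only on $d,R,\varepsilon$ and the schedule. This proves the uniform statement, which implies almost sure convergence. ∎

### 5.6. Finite training sets

A prescribed schedule might fall in an exceptional interval in every round. We therefore derive the sharp bound on the gain from conservation of mass over many rounds.

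*Proof of Theorem 3.1(ii).* Let $y_1,\dots,y_N$ be the distinct sites, and write $\mathcal G_k=\mathcal G(\pi_{k-1},h_k)$.

**Step 1: Blocks without progress.** Suppose that $\bar{\mathcal E}=\limsup_k\mathcal E(\pi_k)>0$, and put $\tau_*=\bar{\mathcal E}/(2R)$. Choose $k_n\to\infty$ with $\mathcal E(\pi_{k_n})\to\bar{\mathcal E}$. Let $l_n$ be the largest index with $\sum_{l_n<k\le k_n}h_k\ge\tau_*$. Then $l_n\to\infty$, and the sum tends to $\tau_*$.

By Proposition 2.1, $\mathcal E(\pi_k)\ge\bar{\mathcal E}/2-o(1)$ for $l_n\le k\le k_n$. Since $\mathcal E(\pi_{l_n})\le\mathcal E(\pi_{k_n})+o(1)$, summing (2.5) gives
$$\sum_{l_n<k\le k_n}\mathcal G_k\le\sum_{l_n<k\le k_n}h_k\,\mathcal C(\pi_{k-1})+o(1). \tag{5.10}$$

**Step 2: The mass balance in one round.** In round $k$, let $w_i(s,u)=\mathbb P(Y=y_i\mid U_s=u)$. For $i\ne j$, define a measure on $\mathbb R^d\times[0,\infty)$ by
$$\int\varphi\,d\Gamma^k_{ij}=\mathbb E\Big[\mathbf 1_{\{X_1=y_j\}}\int_0^\infty\varphi(Z_s-sy_j,s)\,w_i(s,Z_s)\,ds\Big],$$
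and set $\Gamma^k_{ii}=0$. Writing $\|\cdot\|$ for total mass, we have $\mathcal G_k=\sum_{i,j}|y_i-y_j|^2\|\Gamma_{ij}^k\|$.

Let $\varphi_1,\dots,\varphi_N\in C_c^\infty(\mathbb R^d)$, and write $\varphi(x,y_j)=\varphi_j(x)$. Since $Z_s$ and $U_s$ have the same law,
$$\mathbb E\varphi(U_0,Y)=\mathbb E\sum_iw_i(s,Z_s)\,\varphi_i(Z_s-sy_i).$$
Differentiating $\varphi(Z_r-rX_1,X_1)$ in $r$ gives
$$\mathbb E\varphi(Z_0,X_1)=\mathbb E\varphi(Z_s-sX_1,X_1)+\sum_{i,j}\int_{r\le s}\langle\nabla\varphi_j(x),y_j-y_i\rangle\,d\Gamma_{ij}^k(x,r).$$

Take $\vartheta\in C_c^1([0,\infty))$ with $\vartheta(0)=1$. Subtract the two identities and integrate against $-\vartheta'(s)\,ds$. Apply the result to the functions $\varphi_j(\cdot/\sqrt{1+h_k})$ and expand in $h_k$. With $\chi_j^k=\mathbf 1_{\{T_k=y_j\}}$, we obtain
$$\begin{aligned}\sum_j\int\varphi_j(\chi_j^k-\chi_j^{k-1})\,d\gamma={}&\frac{h_k}2\sum_j\int\chi_j^{k-1}\operatorname{div}(\gamma\nabla\varphi_j)\,dx+\sum_{i,j}\int\vartheta(s)\langle\nabla\varphi_j(x),y_j-y_i\rangle\,d\Gamma_{ij}^k\\&-\sum_{i,j}\int\vartheta'(s)\big[\varphi_j(x)-\varphi_i(x+s(y_j-y_i))\big]\,d\Gamma_{ij}^k+O\big(h_k^{3/2}+h_k\mathcal G_k\big).\end{aligned} \tag{5.11}$$

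**Step 3: The limiting equation.** On the $n$th block, put $\tau_k=\sum_{l_n<l\le k}h_l$, and assign $\chi^{k-1}$ to the times $\tau\in[\tau_{k-1},\tau_k)$. By (5.10), along a subsequence the measures $\sum_k\delta_{\tau_k}\otimes\Gamma_{ij}^k$ converge vaguely on $(0,\tau_*)\times\mathbb R^d\times[0,\infty)$ to finite measures $\Gamma_{ij}$.

By (5.11), the integrals of the interpolated indicators against a fixed test function have uniformly bounded variation in $\tau$. Helly's theorem gives a further subsequence along which the indicators converge weakly-$*$, for every $\tau$, to functions $\chi_j(\tau)$. Put $T(\tau)=\sum_jy_j\chi_j(\tau)$. The limiting couplings have target $\mu$ and excess cost at least $\bar{\mathcal E}/2$. Moreover, (5.10) gives
$$\sum_{i,j}|y_i-y_j|^2\,\|\Gamma_{ij}\|\le\int_0^{\tau_*}\!\!\int\langle x,T(\tau)\rangle\,d\gamma\,d\tau. \tag{5.12}$$

Let $G(\tau)$ be the lower limit of $\mathcal G_k/h_k$, where $k$ is the round containing $\tau$. By Fatou's lemma, $G$ is integrable. Where $G(\tau)<\infty$, Lemma 4.1(ii) gives strong $L^1_{\rm loc}$ convergence along a subsequence, as in Section 5.4. Thus, for almost every $\tau$,
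$$\chi_j(\tau)=\mathbf 1_{\{T(\tau)=y_j\}},\qquad\int\gamma\,d|D\chi_j(\tau)|\le CG(\tau).$$

Passing to the limit in (5.11) yields
$$\partial_\tau(\gamma\chi_j)+\operatorname{div}J_j=S_j,\qquad J_j=\sum_i(y_j-y_i)\int\vartheta(s)\,\Gamma_{ij}(\cdot,ds)-\frac12\gamma\,D\chi_j\,d\tau. \tag{5.13}$$
Both $J_j$ and $S_j$ are finite measures on $(0,\tau_*)\times\mathbb R^d$. The measure $S_j$ collects the terms containing $\vartheta'$.

Let $\Gamma^0_{ij}$ be the part of $\Gamma_{ij}$ carried by $\{s=0\}$. Choose $\vartheta$ with $\vartheta'(0)\ne0$, and use $\vartheta(\cdot/s_0)$ in the limit of (5.11). Multiplying by $s_0$ and letting $s_0\to0$ gives the balance
$$\sum_i\Gamma^0_{ij}=\sum_i\Gamma^0_{ji}\qquad\text{for every }j. \tag{5.14}$$

**Step 4: The flux is tangent to the interfaces.** Replace $\chi_j(\tau)$ by the mean of its two one-sided weak limits in $\tau$. This changes it at only countably many times. The fields
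$$\mathbf N_j^\ell=\ell\,\nabla(\eta_\ell*\eta_\ell*\chi_j)$$
are uniformly bounded. Let $\ell\to0$ along a fixed sequence, and let $c_\eta>0$ be the integral of $\eta*\eta$ over a hyperplane through the origin. For $a<b$, denote by $\Sigma_{ab}$ the Borel set of $(\tau,x)$ at which
$$\mathbf N_j^\ell\longrightarrow c_\eta(\delta_{ja}-\delta_{jb})\,\mathbf n\qquad\text{for all }j,$$
for some unit vector $\mathbf n=\mathbf n(\tau,x)$.

At almost every point with respect to perimeter, a finite partition into sets of locally finite perimeter blows up to two complementary half-spaces [2, Theorems 3.59 and 4.17]. Hence the measures $\gamma D\chi_j\,d\tau$ are carried by $\Sigma=\bigcup\Sigma_{ab}$. On $\Sigma_{ab}$ they equal $(\delta_{ja}-\delta_{jb})\,\mathbf n\,\mathfrak p$, for a finite measure $\mathfrak p\ge0$.

Convolve (5.13) in space with $\eta_\ell$. Apply the product rule for $BV$ functions of $\tau$ to $\big(\eta_\ell*(\gamma\chi_a)\big)\big(\eta_\ell*(\gamma\chi_j)\big)$, and test against $\ell\varphi(\tau,x)$. The time-derivative term and the terms containing $S_a,S_j$ are $O(\ell)$. Also,
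$$\ell\,\nabla\eta_\ell*\big(\varphi\;\eta_\ell*(\gamma\chi_j)\big)=\varphi\gamma\,\mathbf N_j^\ell+O(\ell)$$
uniformly. Therefore
$$\int\varphi\gamma\,\big(\langle\mathbf N_a^\ell,dJ_j\rangle+\langle\mathbf N_j^\ell,dJ_a\rangle\big)\longrightarrow0.$$

These measures have uniformly bounded densities with respect to the fixed measure $\sum_i|J_i|$. Wherever the densities converge pointwise, their limit must thus vanish almost everywhere. On $\Sigma_{ab}$ this reads
$$\langle\mathbf n,J_j\rangle+(\delta_{ja}-\delta_{jb})\langle\mathbf n,J_a\rangle=0.$$
Taking $j=a$ first shows that $\langle\mathbf n,J_j\rangle=0$ there for every $j$. Use $\vartheta(\cdot/s_0)$ again and let $s_0\to0$. We conclude that
$$\sum_i\langle y_j-y_i,\mathbf n\rangle\,\Gamma^0_{ij}=\frac12(\delta_{ja}-\delta_{jb})\,\mathfrak p\qquad\text{on }\Sigma_{ab}. \tag{5.15}$$

**Step 5: The interfaces are those of optimal transport.** Multiply (5.15) by $2\langle y_j,\mathbf n\rangle$, sum over $j$, and use (5.14). This gives
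$$\sum_{i,j}\langle y_j-y_i,\mathbf n\rangle^2\,\Gamma^0_{ij}=\langle y_a-y_b,\mathbf n\rangle\,\mathfrak p=\gamma\operatorname{div}T\,d\tau\qquad\text{on }\Sigma_{ab}. \tag{5.16}$$
In particular, $\langle y_a-y_b,\mathbf n\rangle\ge0$ holds $\mathfrak p$-almost everywhere.

By Gaussian integration by parts, the total mass of (5.16) over $\Sigma$ equals the right side of (5.12). The normal components thus exhaust the gain. Hence $y_j-y_i$ is parallel to $\mathbf n$ at $\Gamma_{ij}^0$-almost every point of $\Sigma$.

Let $\Pi$ be the orthogonal projection onto $\mathbf n^\perp$. Multiply (5.15) by $\Pi y_j$ and sum over $j$. Since $\Pi y_i=\Pi y_j$ holds $\Gamma^0_{ij}$-almost everywhere, (5.14) gives
$$\frac12\Pi(y_a-y_b)\,\mathfrak p=\sum_{i,j}\big(\langle y_j,\mathbf n\rangle\Pi y_j-\langle y_i,\mathbf n\rangle\Pi y_i\big)\Gamma^0_{ij}=0.$$
Thus $(y_a-y_b)\otimes\mathbf n\in\mathbb S_+$ at $\mathfrak p$-almost every point of $\Sigma_{ab}$. For almost every $\tau$, the measure $DT(\tau)$ therefore takes values in $\mathbb S_+$, and $T(\tau)=T_\mu$. This contradicts the lower bound $\bar{\mathcal E}/2$ on its excess cost. ∎

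### 5.7. Maps and paths

*Proof of Corollary 3.2.* Since $\mathcal E(\pi_k)\to0$, every weak limit of $\pi_k$ is optimal and equals $(\mathrm{id},T_\mu)_\#\gamma$. Testing against $\langle\varphi(x),y\rangle$, with $\varphi$ continuous and compactly supported, gives $T_k\rightharpoonup T_\mu$ in $L^2(\gamma)$. All these maps have the same norm, so the convergence is strong.

Since $h_k\to0$, equation (2.5) gives $\mathcal G(\pi_{k-1},h_k)\to0$. By (2.6), the uniform distance between a trajectory and its chord tends to zero in $L^2(\gamma)$. ∎

## 6. Necessity of nonsummable noise: a two-site example

Let $d=2$ and $\mu=\frac12(\delta_{(1,0)}+\delta_{(-1,0)})$. Every velocity $y$ has zero second component, so the second coordinates of $U_s$ and $Z_s$ are constant. The pairs $(U_{s,2},U_{s,1}/s)$ and $(Z_{s,2},Z_{s,1}/s)$ have the same law. Letting $s\to\infty$ gives
$$\int x_2y_1\,d(\mathcal R_h\pi)=\frac1{\sqrt{1+h}}\int x_2y_1\,d\pi,$$
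where subscripts now denote coordinates.

This moment vanishes for $T_\mu(x)=(\operatorname{sign}x_1,0)$. Starting from $T_0(x)=(\operatorname{sign}x_2,0)$, the Cauchy–Schwarz inequality yields
$$\|T_k-T_\mu\|_{L^2(\gamma)}\ge\mathbb E|\xi_2|\,\prod_{j\le k}(1+h_j)^{-1/2},\qquad\xi\sim\gamma.$$
If $\sum h_j<\infty$, the iterates stay away from the Brenier map. In the plane, a vanishing schedule therefore leads to optimal transport for all finite training sets and all initial couplings if and only if it is nonsummable.

## 7. Conclusions

Least-squares flow matching, repeated with slightly perturbed inputs, computes optimal transport from a Gaussian source to any target with finite second moment. The gradient structure of the limit comes from the overlaps created by the noise and does not have to be built into the model. On a finite training set, the limit combines straight contraction paths with exact endpoint probabilities.

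The results concern exact velocity fields. They give no explicit rate, because the constants in Theorem 3.3 are obtained by compactness. For targets with infinite support, we have not shown that every prescribed vanishing, nonsummable schedule works. That would require controlling oscillations that persist at the scale of the noise.
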